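\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}_{2}}

\numberwithin{equation}{section}

\begin{document}

\title[Spectral variation of tuples and group actions]{The spectral variation of matrix tuples and of reductive group actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be a tuple of complex $n\times n$ matrices, $n\geq2$, which need not commute. The tuples of least Frobenius norm in the closure of its similarity orbit form one unitary orbit. Let $\D(A,\widetilde A)$ be the distance between the unitary orbits obtained from $A$ and $\widetilde A=A+E$. For single matrices, this is the Hoffman--Wielandt distance between the spectra. We prove that $\D(A,\widetilde A)\leq3(\|A\|_F+\|\widetilde A\|_F)^{1-1/n}\|E\|_F^{1/n}$, and that $\D(A,\widetilde A)\leq\sqrt n\|E\|_F$ if $A$ itself has least norm. We also determine, within the factor $1+\sqrt2$, the best bound in terms of $n$, $\|E\|_F$, and the departure of $A$ from normality. These three estimates hold for every rational representation of a connected complex reductive group, with $n$ replaced by a number $h$ computed from the weights. Apart from a degenerate case, the exponent $1/h$ and the constant $\sqrt h$ are optimal for the sum of sufficiently many copies of the representation. For matrix tuples, the exact local H\"older exponent is the reciprocal of the Loewy length, which replaces the order of the largest Jordan block.
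\end{abstract}

\maketitle

\section{Introduction}

Fix $n\geq2$ and $k\geq1$. A \emph{tuple} is a list $Y=(Y_1,\ldots,Y_k)$ of matrices in $\C^{n\times n}$. We write $Q^{-1}YQ$ for the tuple with components $Q^{-1}Y_jQ$, and we put
\[
\|Y\|_F^2:=\sum_{j=1}^k\tr(Y_j^{\ast}Y_j),\qquad
\delta(Y):=\bigg(\|Y\|_F^2-\frac1n\sum_{j=1}^k|\tr(Y_j)|^2\bigg)^{\frac12}.
\]

Consider first single matrices $A$ and $\widetilde A=A+E$, with eigenvalues $\lambda_i$ and $\widetilde\lambda_i$. Their spectral variation is
\begin{equation}\label{D2}
\D(A,\widetilde A):=\min_{\pi}\bigg(\sum_{i=1}^n|\widetilde\lambda_{\pi(i)}-\lambda_i|^2\bigg)^{\frac12},
\end{equation}
where $\pi$ runs over all permutations. It is at most $\|E\|_F$ when both matrices are normal, by the theorem of Hoffman and Wielandt~\cite{HW}. When only $A$ is normal, Sun~\cite{Sun} obtained the bound $\sqrt n\|E\|_F$, which was refined in~\cite{XZ}. For a general $A$, let $Q^{-1}AQ$ be a Jordan matrix with $p$ blocks, the largest of order $m$, and let $E_Q=Q^{-1}EQ$. Song~\cite{Song} gave a bound of order $\|E_Q\|_F^{1/m}$ for small $E$. Xu~\cite{Xu} improved it by showing that, for $0<\varepsilon\leq1$,
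\begin{equation}\label{Xu}
\D(A,\widetilde A)^2\leq n\Big(\varepsilon^{2(1-m)}\delta(E_Q)^2+2\varepsilon^2\sqrt{n-p}\,\delta(E_Q)+(n-p)\varepsilon^2\Big)+\frac{|\tr(E)|^2}{n}.
\end{equation}
These bounds involve a Jordan basis, which can be arbitrarily ill-conditioned. Their proofs also rely on triangular forms, which several noncommuting matrices generally do not share.

The quantity~\eqref{D2} has a meaning for all tuples. Call $Y$ \emph{balanced} if $\sum_jY_jY_j^{\ast}=\sum_jY_j^{\ast}Y_j$. By the Kempf--Ness theorem~\cite{KN}, the closure of the similarity orbit of a tuple $A$ contains exactly one unitary orbit of balanced tuples, and these are its points of least norm. We call them the \emph{balanced forms} of $A$. In the theory of matrix product states they are the minimal canonical forms of~\cite{AMN}. Denote their norm by $\capa(A)$, and set
\[
\Delta(A):=\big(\|A\|_F^2-\capa(A)^2\big)^{\frac12}.
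\]
Let $\D(A,\widetilde A)$ be the least distance between a balanced form of $A$ and one of $\widetilde A$. For $k=1$, the balanced forms are the normal matrices with the same eigenvalues as $A$. In that case $\Delta(A)$ is Henrici's departure from normality, and the Hoffman--Wielandt theorem shows that the new definition of $\D$ agrees with~\eqref{D2}.

We study how far the balanced form can move under a perturbation. For $h\geq2$, define
\[
\Psi_h(\Delta,\eta):=\inf_{r>1}\bigg(\frac{\Delta^2+(r^h-1)\eta^2}{r-1}\bigg)^{\frac12}.
\]
For tuples $A$ and $\widetilde A=A+E$ of any length, our estimates are
\begin{align}
\D(A,\widetilde A)&\leq\sqrt n\,\|E\|_F\qquad\text{if $A$ is balanced},\label{new1}\\
\D(A,\widetilde A)&\leq(1+\sqrt2)\,\Psi_n\big(\Delta(A),\|E\|_F\big),\label{new2}\\
\D(A,\widetilde A)&\leq3\big(\|A\|_F+\|\widetilde A\|_F\big)^{1-\frac1n}\|E\|_F^{\frac1n}.\label{new3}
\end{align}
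The constant in~\eqref{new1} and the exponent in~\eqref{new3} are optimal. The bound~\eqref{new2} is optimal within the factor $1+\sqrt2$ for all values of $n$, $\Delta(A)$, and $\|E\|_F$. We also extend~\eqref{Xu} to tuples, with the Loewy length in place of $m$, and show that the resulting exponent is exact at every tuple (Theorem~\ref{thm:local}).

The estimates~\eqref{new1}--\eqref{new3} are proved for every rational representation of a connected complex reductive group (Theorems~\ref{thm:sun}--\ref{thm:holder}). The order $n$ is then replaced by a number $h$ that depends only on the weights. It is the Coxeter number for the adjoint action on a simple Lie algebra, and it is $\lcm(m,n)$ for the operator scaling of $m\times n$ matrices. Apart from a degenerate case, the optimality statements also carry over, provided that the number of copies of the representation exceeds the rank of the group (Theorem~\ref{thm:sharp}).

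The continuity of the balanced form is classical; see~\cite{Neeman}. Estimates for approximately balanced points in the orbit of a fixed tensor are given in~\cite[Section~5.2]{AMN}. For operator scaling, a quantitative continuity theorem for the number $\capa(A)$ was proved in~\cite{GGOW}. Bez, Gauvan, and Tsuji~\cite{BGT}, building on~\cite{BBBCF}, proved its local H\"older continuity without determining the best exponent. Another numerical invariant of tuples, the joint spectral radius, satisfies a H\"older estimate with exponent $1/n$; see~\cite[Theorem~2.3]{CS}. Our bounds control the whole balanced form.

We are not aware of~\eqref{new2} or~\eqref{new3} in the literature even for $k=1$. Henrici~\cite{Henrici} and van der Sluis~\cite{Sluis} used the departure from normality to bound the displacements of individual eigenvalues. The Ostrowski--Elsner type bound of~\cite{BEK} concerns the largest displacement and the spectral norm, and it yields~\eqref{new3} with $4\sqrt n$ in place of $3$.

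As in~\cite{Song,Xu}, we first change the basis and then apply an estimate that is valid at a normal point. Here the change of basis is found by balancing the pair $(A,E)$. Thus our proof of~\eqref{new2} needs the noncommutative estimate~\eqref{new1} even when $A$ is a single matrix.

Section~\ref{sec:pre} defines $h$ and collects the inequalities for balanced vectors. Section~\ref{sec:main} contains the perturbation bounds, their optimality, and the examples.

\section{Preliminaries}\label{sec:pre}

Let $V$ be a finite-dimensional complex Hilbert space, and let $G\subset\mathrm{GL}(V)$ be a connected algebraic subgroup that is closed under adjoints. With a suitable inner product, the image of any rational representation of a connected complex reductive group is of this kind. Let $K$ be the group of unitary elements of $G$, let $\mathfrak p$ be the real space of Hermitian elements of the Lie algebra of $G$, and let $\mathfrak a$ be a maximal commuting subspace of $\mathfrak p$. Then $G=K\exp(\mathfrak p)$, and every element of $\mathfrak p$ is $K$-conjugate to an element of $\mathfrak a$. The dimension of $\mathfrak a$ is the rank of $G$. There is an orthogonal decomposition into nonzero subspaces
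\[
V=\bigoplus_{\omega\in\Omega}V_\omega,
\]
where $H\in\mathfrak a$ acts on $V_\omega$ as the scalar $\omega(H)$. The real linear functionals $\omega\in\Omega$ are the \emph{weights}. We write $v_\omega$ for the component of $v$ in $V_\omega$.

A vector $a\in V$ is \emph{balanced} if $\langle Ha,a\rangle=0$ for all $H\in\mathfrak p$. The first lemma combines the Kempf--Ness theorem~\cite{KN} with the uniqueness of the closed orbit in an orbit closure; see~\cite{Wallach} or~\cite[Section~2]{AMN}.

\begin{lemma}\label{lem:KN}
For each $v\in V$, the balanced vectors in $\overline{Gv}$ form a single $K$-orbit. They are precisely the vectors of least norm in $\overline{Gv}$.
\end{lemma}

Balanced forms, $\capa(v)$, $\Delta(v)$, and $\D(v,w)$ are now defined as in the introduction. Since $K$ acts by isometries, $\D$ satisfies the triangle inequality. Every point of $\overline{Gv}$ has the same balanced forms as $v$. The group also acts componentwise on $V^k$, with the same weights, and $\D((v,0),(w,0))=\D(v,w)$.

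Consider the polytope
\[
\mathcal P:=\Big\{p\in[0,1]^{\Omega}:\ \sum_\omega p_\omega=1,\ \sum_\omega p_\omega\,\omega=0\Big\}.
\]
We define $h$ to be the least number $h\geq2$ such that
\begin{equation}\label{h}
\text{every nonzero coordinate of every vertex of $\mathcal P$ is at least $1/h$.}
\end{equation}
It is the same for $V$ and $V^k$. We call the action \emph{degenerate} if $\mathcal P$ is empty or consists only of the unit mass at the zero weight. In all other cases some vertex has at least two nonzero coordinates, and hence some vertex has a coordinate equal to $1/h$.

For simultaneous similarity, the weights are $\diag(y_1,\ldots,y_n)\mapsto y_i-y_j$. A point of $\mathcal P$ is a circulation of total mass one on the complete directed graph with $n$ nodes. The vertices are the unit mass at zero and the uniform distributions on simple directed cycles. Therefore $h=n$.

If $a$ is balanced, then $\sum_\omega\|a_\omega\|^2\omega=0$. Consequently,
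\begin{equation}\label{mix}
(\|a_\omega\|^2)_{\omega\in\Omega}\ \text{is a nonnegative combination of vertices of $\mathcal P$.}
\end{equation}
The reduction to $\mathfrak a$ by polar decomposition, used below, is standard; see, for instance,~\cite{KN,BGT}.

Put $\nu:=h-1\geq1$. For a function $f$ on $[0,\infty)$ with $f(0)=0$, define
\[
\widehat f(y):=\begin{cases}f(y),&\text{if $y\geq0$},\\ -\nu f(-y/\nu),&\text{if $y<0$}.\end{cases}
\]

\begin{lemma}\label{lem:concave}
Let $f:[0,\infty)\to\mathbb R$ be concave with $f(0)=0$. If $a$ is balanced and $H\in\mathfrak a$, then
\[
\sum_\omega\widehat f\big(\omega(H)\big)\|a_\omega\|^2\leq0.
\]
\end{lemma}

\begin{proof}
Write $y_\omega=\omega(H)$. By~\eqref{mix}, it suffices to show that $\sum_\omega q_\omega\widehat f(y_\omega)\leq0$, where $q=hp$ and $p$ is a vertex of $\mathcal P$. We sum only over the support of $p$, on which $q_\omega\geq1$. Let
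\[
s:=\sum_{y_\omega>0}q_\omega y_\omega=\sum_{y_\omega<0}q_\omega|y_\omega|.
\]
If $s=0$, all terms vanish. Otherwise some $y_\omega$ is negative, so $\sum_{y_\omega>0}q_\omega\leq\nu$. Place the missing mass at $0$ and apply Jensen's inequality to get
\[
\sum_{y_\omega>0}q_\omega f(y_\omega)\leq\nu f(s/\nu).
\]
If $y_\omega<0$, then $|y_\omega|\leq s$, and concavity gives $f(|y_\omega|/\nu)\geq(|y_\omega|/s)f(s/\nu)$. Hence
\[
\sum_{y_\omega<0}q_\omega\,\nu f(|y_\omega|/\nu)\geq\nu f(s/\nu).
\]
Subtracting the second inequality from the first proves the lemma.
\end{proof}

The next lemma says that a positive scaling cannot bring one balanced vector much closer to another.

\begin{lemma}\label{lem:key}
If $a$ and $c$ are balanced and $H\in\mathfrak p$, then
\begin{equation}\label{key}
\|a-c\|^2\leq h\,\|a-e^Hc\|^2.
\end{equation}
\end{lemma}

\begin{proof}
After applying an element of $K$, we may assume that $H\in\mathfrak a$. Let $\varphi=\widehat{f_1}$ and $\psi=\widehat{f_2}$, where $f_1(y)=1-e^{-y}$ and $f_2(y)=1-e^{y}$. We claim that, for all vectors $x,z$ and all real $y$,
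\begin{equation}\label{point}
\|x-z\|^2\leq h\|x-e^yz\|^2+\varphi(y)\|x\|^2+\psi(y)\|z\|^2.
\end{equation}

(i) For $y\geq0$, this follows from the identity
\[
\|x-z\|^2=e^{-y}\|x-e^yz\|^2+(1-e^{-y})\|x\|^2+(1-e^y)\|z\|^2.
\]

(ii) For $y<0$, put $\sigma=e^{y/\nu}$ and $s=e^y=\sigma^\nu$. Then $\varphi(y)=-\nu(1-\sigma)$ and $\psi(y)=\nu(\sigma^{-1}-1)$. The right side of~\eqref{point} minus the left side is
\[
\nu\sigma\|x\|^2-2(hs-1)\re\langle x,z\rangle+\Big(hs^2-h+\frac\nu\sigma\Big)\|z\|^2.
\]
The first coefficient is positive, and the determinant of this quadratic form is
\[
h\nu\sigma(s^2-1)+\nu^2-(hs-1)^2=h(1-s)\big[\nu(1-\sigma)(1+s)-(1-s)\big].
\]
It is nonnegative, because $\nu(1-\sigma)\geq1-\sigma^\nu=1-s$ by Bernoulli's inequality. This proves~\eqref{point}.

Now take $x=a_\omega$, $z=c_\omega$, and $y=\omega(H)$ in~\eqref{point}, and sum over $\omega$. Since $f_1$ and $f_2$ are concave, the sums containing $\varphi$ and $\psi$ are nonpositive by Lemma~\ref{lem:concave}.
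\end{proof}

The last lemma will take the place of the diagonal scaling of Jordan blocks.

\begin{lemma}\label{lem:scale}
Let $(x,z)\in V^2$ be balanced. For all $g\in G$ and $t>0$,
\begin{equation}\label{scale}
\|gx\|^2+t\|gz\|^2\geq\|x\|^2+\|z\|^2+h\big(t^{\frac1h}-1\big)\|z\|^2.
\end{equation}
\end{lemma}

\begin{proof}
By polar decomposition and the action of $K$, we may assume that $g=e^H$ with $H\in\mathfrak a$. Both sides of~\eqref{scale} are then linear in the array $(\|x_\omega\|^2,\|z_\omega\|^2)_{\omega\in\Omega}$.

By~\eqref{mix}, the numbers $\mu_\omega=\|x_\omega\|^2+\|z_\omega\|^2$ form a nonnegative combination of vertices of $\mathcal P$. Choose a random set $S\subset\Omega$ that contains $\omega$ with probability $\|z_\omega\|^2/\mu_\omega$ whenever $\mu_\omega>0$. Taking expectations shows that our array is a nonnegative combination of arrays
\[
\big(p_\omega\mathbf 1_{\omega\notin S},\ p_\omega\mathbf 1_{\omega\in S}\big)_{\omega\in\Omega},
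\]
where $p$ is a vertex and $S\subset\Omega$. For such an array, put $\theta=\sum_{\omega\in S}p_\omega$. By~\eqref{h}, either $\theta=0$ or $h\theta\geq1$. The arithmetic--geometric mean inequality and Bernoulli's inequality give
\[
\sum_{\omega\notin S}p_\omega e^{2\omega(H)}+t\sum_{\omega\in S}p_\omega e^{2\omega(H)}\geq t^\theta\geq1+h\theta\big(t^{\frac1h}-1\big).
\]
This is~\eqref{scale} for that array, and the general case follows by linearity.
\end{proof}

\section{Main results}\label{sec:main}

Let $G$, $V$, and $h$ be as in Section~\ref{sec:pre}. We begin with the extension of Sun's theorem.

\begin{theorem}\label{thm:sun}
If $a\in V$ is balanced, then for every $w\in V$,
\begin{equation}\label{up1}
\D(a,w)\leq\sqrt h\,\|a-w\|.
\end{equation}
\end{theorem}

\begin{proof}
When the orbit of $w$ is closed, this is immediate from Lemma~\ref{lem:key}. To cover all orbits, we use induction on $\dim V$, the case $V=0$ being trivial.

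(i) Suppose that $\mathfrak p$ contains no nonzero positive semidefinite element. Then every nonzero $H\in\mathfrak p$ has a positive eigenvalue. By compactness of the unit sphere, $\|e^H\|_F\to\infty$ as $H\to\infty$ in $\mathfrak p$. Hence, for $\varepsilon>0$, the function
\[
H\mapsto\|e^Hw\|^2+\varepsilon^2\|e^H\|_F^2
\]
attains its minimum at some $H_\varepsilon\in\mathfrak p$. Put $c_\varepsilon=e^{H_\varepsilon}w$.

Identify an operator on $V$ with the list of its columns in $V^{\dim V}$. Since $G=K\exp(\mathfrak p)$, the vector $(c_\varepsilon,\varepsilon e^{H_\varepsilon})$ has least norm in the orbit of $(w,\varepsilon I)$, and so it is balanced. Apply Lemma~\ref{lem:key} in $V^{1+\dim V}$ to $(a,0)$ and this vector, with $H=-H_\varepsilon$. It gives
\[
\|a-c_\varepsilon\|^2\leq h\big(\|a-w\|^2+\varepsilon^2\dim V\big).
\]
Moreover, $\|c_\varepsilon\|^2\leq\|gw\|^2+\varepsilon^2\|g\|_F^2$ for every $g\in G$. Any limit point of $c_\varepsilon$ as $\varepsilon\to0$ therefore has least norm in $\overline{Gw}$. It is a balanced form of $w$, and~\eqref{up1} follows.

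(ii) Suppose that $\mathfrak p$ contains a nonzero positive semidefinite element. The average $H_0\in\mathfrak p$ of its $K$-conjugates is again nonzero and positive semidefinite. It commutes with $K$, and hence with $G$. Thus $V_0=\ker H_0$ is a proper $G$-invariant subspace, and $a\in V_0$ because $\langle H_0a,a\rangle=0$.

The orthogonal projection $w_0$ of $w$ onto $V_0$ equals $\lim_{t\to\infty}e^{-tH_0}w$. Hence $\D(a,w)=\D(a,w_0)$, while $\|a-w_0\|\leq\|a-w\|$. The restriction of $G$ to $V_0$ satisfies our assumptions. Its polytope is a face of $\mathcal P$, possibly empty, so its number $h$ is no larger. The induction hypothesis completes the proof.
\end{proof}

We now remove the assumption that one of the vectors is balanced.

\begin{theorem}\label{thm:henrici}
For all $v,w\in V$,
\begin{equation}\label{up2}
\D(v,w)\leq(1+\sqrt2)\,\Psi_h\big(\Delta(v),\|v-w\|\big).
\end{equation}
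\end{theorem}

\begin{proof}
Put $u=w-v$, and let $(x,z)$ be a balanced form of the pair $(v,u)\in V^2$. Then $x\in\overline{Gv}$ and $x+z\in\overline{Gw}$. The triangle inequality and Theorem~\ref{thm:sun}, applied in $V^2$, yield
\begin{equation}\label{pair}
\begin{split}
\D(v,w)&\leq\D\big((x,z),(x,0)\big)+\D\big((x,z),(x+z,0)\big)\\
&\leq(1+\sqrt2)\sqrt h\,\|z\|.
\end{split}
\end{equation}

It remains to estimate $\|z\|$. For $t\geq0$, the pair $(x,\sqrt t\,z)$ lies in the orbit closure of $(v,\sqrt t\,u)$. Therefore
\[
\Phi(t):=\capa(v,\sqrt t\,u)^2=\inf_{g\in G}\big(\|gx\|^2+t\|gz\|^2\big).
\]
The function $\Phi$ is concave, and $\Phi(0)=\capa(v)^2\leq\|x\|^2$. For $t\geq1$, Lemma~\ref{lem:scale} gives
\[
\Phi(t)-\Phi(0)\geq\big(1+h(t^{\frac1h}-1)\big)\|z\|^2.
\]
For $0\leq t\leq1$, concavity gives $\Phi(t)-\Phi(0)\geq t(\Phi(1)-\Phi(0))\geq t\|z\|^2$. In both cases,
\[
\Phi(t)-\Phi(0)\geq\|z\|^2\int_0^t\min\big\{1,s^{\frac1h-1}\big\}\,ds\geq h\big((1+t)^{\frac1h}-1\big)\|z\|^2,
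\]
since the integrand is at least $(1+s)^{1/h-1}$. On the other hand, $\Phi(t)\leq\|v\|^2+t\|u\|^2$, so
\[
\Phi(t)-\Phi(0)\leq\Delta(v)^2+t\|u\|^2.
\]
Taking $t=r^h-1$ with arbitrary $r>1$, we obtain $\sqrt h\,\|z\|\leq\Psi_h(\Delta(v),\|u\|)$. Together with~\eqref{pair}, this proves~\eqref{up2}.
\end{proof}

\begin{theorem}\label{thm:holder}
For all $v,w\in V$,
\begin{equation}\label{up3}
\D(v,w)\leq3\big(\|v\|+\|w\|\big)^{1-\frac1h}\|v-w\|^{\frac1h}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $v\neq w$ and $\|v\|\leq\|w\|$. Put $M=\|v\|+\|w\|$, $\eta=\|v-w\|$, and $\varepsilon=(\eta/M)^{1/h}$. The assertion is that $\D(v,w)\leq3\varepsilon M$. Since $\D(v,w)\leq M$, only the case $\varepsilon<1/3$ needs proof.

Take $r=1/(2\varepsilon^2)$. Then $r-1\geq7r/9$ and $r^h\eta^2=2^{-h}M^2\leq M^2/4$. Also, $\Delta(v)^2\leq M^2/4$. Hence
\[
\Psi_h\big(\Delta(v),\eta\big)^2\leq\tfrac97\,\varepsilon^2M^2.
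\]
The result follows from~\eqref{up2}, because $(1+\sqrt2)^2<7$.
\end{proof}

The next theorem shows that $h$ is the correct number in all three estimates.

\begin{theorem}\label{thm:sharp}
Suppose that the action is not degenerate and that $k>\dim\mathfrak a$.
\begin{enumerate}
\item[(i)] For all $\Delta\geq0$ and $\eta>0$, there are $v,w\in V^k$ with
\[
\Delta(v)=\Delta,\qquad\|v-w\|=\eta,\qquad\D(v,w)\geq\Psi_h(\Delta,\eta).
\]
For $\Delta=0$, they give equality in~\eqref{up1}.
\item[(ii)] For $0<\eta\leq1$, there are $v,w\in V^k$ of norm at most $\sqrt h$ with
\[
\|v-w\|=\eta,\qquad\D(v,w)=\sqrt h\,\eta^{\frac1h}.
\]
\end{enumerate}
For simultaneous similarity, both statements hold for tuples of any length.
\end{theorem}

\begin{proof}
Choose a vertex of $\mathcal P$ with support $\{\omega_0,\ldots,\omega_s\}$ and coordinates $p_0,\ldots,p_s$, where $p_0=1/h$. If $\sum_i\beta_i\omega_i=0$, then $\beta-(\sum_i\beta_i)p$ is a linear relation whose coefficients sum to zero. It must vanish, since $p$ is a vertex. Thus every relation is a multiple of $p$, and $\omega_1,\ldots,\omega_s$ are linearly independent. In particular, $s+1\leq k$, and there is $H\in\mathfrak a$ with
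\[
\omega_1(H)=\cdots=\omega_s(H)=-1,\qquad\omega_0(H)=h-1.
\]

Take unit vectors $u_i$ of weight $\omega_i$ in distinct copies of $V$, and put $u=\sum_{i=1}^s\sqrt{hp_i}\,u_i$. We check that $u_0+u$ is balanced. Given $X\in\mathfrak p$, let $X_0$ be the average of its conjugates under the compact torus $\exp(\sqrt{-1}\,\mathfrak a)$. Then $X_0$ commutes with $\mathfrak a$, so $X_0\in\mathfrak a$, and $\langle Xu_i,u_i\rangle=\omega_i(X_0)$. Since the $u_i$ lie in distinct copies,
\[
\langle X(u_0+u),u_0+u\rangle=h\sum_{i=0}^sp_i\,\omega_i(X_0)=0.
\]

For $r\geq1$, define
\[
v=\eta\big(u_0+r^{h/2}u\big),\qquad w=\eta r^{h/2}u.
\]
Then $\|v-w\|=\eta$, and $e^{tH}w\to0$ as $t\to\infty$. When $e^{2t}=r$, the vector $e^{tH}v=\eta r^{(h-1)/2}(u_0+u)$ is balanced. As $\|u\|^2=h-1$, it follows that
\[
\D(v,w)^2=hr^{h-1}\eta^2,\qquad\Delta(v)^2=\big(1+(h-1)r^h-hr^{h-1}\big)\eta^2.
\]
As $r$ runs through $[1,\infty)$, the number $\Delta(v)$ takes every value in $[0,\infty)$. For $r>1$, we have
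\[
\Delta(v)^2+(r^h-1)\eta^2=(r-1)\,\D(v,w)^2,
\]
so $\D(v,w)\geq\Psi_h(\Delta(v),\eta)$. For $r=1$, we have $\D(v,w)=\sqrt h\,\eta=\Psi_h(0,\eta)$. This proves~(i), and the choice $r=\eta^{-2/h}$ proves~(ii).

For similarity, take $u_0=e_ne_1^T$ and $u=\sum_{i<n}e_ie_{i+1}^T$, where the $e_i$ are the coordinate vectors. Then $u_0+u$ is unitary, hence balanced, and the same computation applies. Longer tuples are obtained by appending zero matrices.
\end{proof}

\begin{remark}
The condition on $k$ cannot be weakened in general. For $\mathrm{SL}_n$ acting on $\C^n$, we have $h=n$, but $\D$ vanishes identically on $(\C^n)^k$ when $k\leq n-1$. We do not know whether the factor $1+\sqrt2$ in~\eqref{up2} can be replaced by $1$.
\end{remark}

\begin{remark}
Since $|\capa(v)-\capa(w)|\leq\D(v,w)$, the bounds~\eqref{up1}, \eqref{up2}, and~\eqref{up3} also hold for the variation of $\capa$. So does Theorem~\ref{thm:sharp}, because $\capa(w)=0$ in its proof.
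\end{remark}

\begin{example}
Let $A$ be the nilpotent Jordan block of order $n$, and let $E=\eta\,e_ne_1^T$. Then $\D(A,A+E)=\sqrt n\,\eta^{1/n}$ and $\Delta(A)^2=n-1$. Table~\ref{tab} compares the bounds as $\eta\to0$, with $Q=I$. The earlier ones lose a factor of order $\sqrt n$, whereas~\eqref{new2} loses an absolute constant.
\begin{table}[!htbp]
\centering
\begin{tabular}{@{}lc@{}}
\toprule
Estimate & Limit of $\eta^{-1/n}\times\text{bound}$\\
\midrule
Song~\cite{Song} & $\sqrt n\,(\sqrt{n-1}+1)$\\
\eqref{Xu}, with the best $\varepsilon$ & $n$\\
\eqref{new2}, with $r=\eta^{-2/n}$ & $(1+\sqrt2)\sqrt n$\\
Exact value & $\sqrt n$\\
\bottomrule
\end{tabular}
\medskip
\caption{\small Bounds for a perturbed Jordan block.}
\label{tab}
\end{table}
\end{example}

We next compute or estimate $h$ for three other actions.

\begin{example}[Simple Lie algebras]
For the adjoint action on a complex simple Lie algebra, $h$ equals the Coxeter number $h_0$. Recall that the highest root has height $h_0-1$. A vertex of $\mathcal P$ other than the unit mass at zero is supported on roots $\omega_0,\ldots,\omega_s$, which we number arbitrarily. As above, $\omega_1,\ldots,\omega_s$ are linearly independent, so they belong to a common system of positive roots. Taking heights in $-p_0\omega_0=\sum_{i\geq1}p_i\omega_i$ gives $p_0(h_0-1)\geq1-p_0$, that is, $p_0\geq1/h_0$.

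Equality holds for the lowest root together with the simple roots. No two of these differ by a root, so the corresponding root vectors satisfy $\langle Xu_i,u_j\rangle=0$ for $i\neq j$ and $X\in\mathfrak p$. Hence Theorem~\ref{thm:sharp} holds here with $k=1$. The vector $u_0+u$ is a cyclic element in the sense of Kostant~\cite{Kostant}.
\end{example}

\begin{example}[Operator scaling]
Let $m,n\geq2$, and let $\mathrm{SL}_m\times\mathrm{SL}_n$ act on $k$-tuples of $m\times n$ matrices by $A_j\mapsto g_1A_jg_2^T$. A tuple is balanced when $\sum_jA_jA_j^{\ast}$ and $\sum_jA_j^{\ast}A_j$ are both scalar. The polytope $\mathcal P$ consists of the nonnegative $m\times n$ matrices with row sums $1/m$ and column sums $1/n$. Put $L=\lcm(m,n)$. By the integrality of transportation polytopes, the entries of every vertex are multiples of $1/L$.

Let $p_{ij}$ be the length of $[\frac{i-1}m,\frac im]\cap[\frac{j-1}n,\frac jn]$. This defines a vertex, since its support is a forest. By B\'ezout's identity, there are indices with $\frac im-\frac{j-1}n=\frac1L$, and then $p_{ij}=1/L$. Therefore $h=\lcm(m,n)$, and $1/\lcm(m,n)$ is the optimal H\"older exponent of the balanced form when $k\geq m+n-1$. If $m=n$, the exponent $1/n$ is optimal for every $k$, as one can take $u_0+u=I$.
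\end{example}

\begin{example}[Tensor scaling]
Let $\mathrm{SL}_n^d$ act on $(\C^n)^{\otimes d}$, where $n\geq2$ and $d\geq3$. The weights are the $d$-tuples of vectors $e_i-\frac1n(1,\ldots,1)^T$. Their convex hull contains, within its span, the ball of radius $1/n$ about $0$. The weight margin $\gamma$ of~\cite{BFG} is the least distance from $0$ to a set $\conv S$ with $S\subset\Omega$ and $0\notin\conv S$. Franks and Reichenbach~\cite[Theorem~1.3]{FR} proved that $\gamma\leq2^{-Cnd}$ for an absolute constant $C>0$.

Choose such a set $S$ and $\xi\in\conv S$ of length $\gamma$. Combining $\xi$ with $-\xi/(n\gamma)\in\conv\Omega$, we get a point of $\mathcal P$ whose mass outside $S$ is at most $n\gamma$. Every vertex of $\mathcal P$ has mass at least $1/h$ outside $S$, and hence so does every point. Thus $h\geq2^{Cnd}/n$. For tuples of more than $d(n-1)$ tensors, the optimal H\"older exponent is therefore at most $n2^{-Cnd}$.
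\end{example}

Finally, we return to simultaneous similarity and determine the exponent at a given tuple $A$. Its \emph{Loewy length} $\ell$ is the least length of a chain
\[
0=F_0\subset F_1\subset\cdots\subset F_\ell=\C^n
\]
of common invariant subspaces such that $A$ is completely reducible on each quotient. For a single matrix, $\ell$ is the order of the largest Jordan block. A completely reducible tuple has a closed similarity orbit~\cite{Artin}, so it is similar to a balanced one. Hence there is a nonsingular $Q$ such that
\begin{equation}\label{decom}
Q^{-1}AQ=\Lambda+N,
\end{equation}
where, for a partition into $\ell\times\ell$ blocks, $\Lambda$ is block diagonal and balanced, and $N$ is strictly block upper triangular.

\begin{theorem}\label{thm:local}
Let $A$ be a tuple of Loewy length $\ell$, decomposed as in~\eqref{decom}. For every tuple $E$ and $0<\varepsilon\leq1$,
\begin{equation}\label{up4}
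\begin{split}
\D(A,A+E)^2\leq{}&n\Big(\varepsilon^{2(1-\ell)}\delta(E_Q)^2+2\varepsilon^2\|N\|_F\,\delta(E_Q)+\varepsilon^2\|N\|_F^2\Big)\\
&+\frac1n\sum_{j=1}^k|\tr(E_j)|^2,
\end{split}
\end{equation}
where $E_Q=Q^{-1}EQ$. Moreover, there are constants $c_1,c_2>0$, depending on $A$, such that for all sufficiently small $\eta>0$,
\begin{equation}\label{local}
c_1\eta^{\frac1\ell}\leq\sup_{\|E\|_F\leq\eta}\D(A,A+E)\leq c_2\eta^{\frac1\ell}.
\end{equation}
\end{theorem}

\begin{proof}
(i) For the upper bounds, we use the scaling of~\cite{Song,Xu}. Let $T_\varepsilon=\diag(I,\varepsilon I,\ldots,\varepsilon^{\ell-1}I)$. The map $Y\mapsto T_\varepsilon^{-1}YT_\varepsilon$ multiplies the block $(i,j)$ by $\varepsilon^{j-i}$. Letting $\varepsilon\to0$ shows that $\Lambda$ is a balanced form of $A$.

Write $E_Q=E^\circ+\Theta$, where $\Theta_j=\frac1n\tr(E_j)I$, so that $\|E^\circ\|_F=\delta(E_Q)$. Put $B=T_\varepsilon^{-1}(N+E^\circ)T_\varepsilon$. Only blocks with $j>i$ contribute to the cross term in $\|B\|_F^2$, and so
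\[
\|B\|_F^2\leq\varepsilon^{2(1-\ell)}\delta(E_Q)^2+2\varepsilon^2\|N\|_F\,\delta(E_Q)+\varepsilon^2\|N\|_F^2.
\]
By Theorem~\ref{thm:sun}, $\Lambda+B$ has a balanced form $C$ with $\|C-\Lambda\|_F^2\leq n\|B\|_F^2$. Then $C+\Theta$ is a balanced form of $A+E$. The components of $C-\Lambda$ have trace zero, so $C-\Lambda$ is orthogonal to $\Theta$. This proves~\eqref{up4}. The choice $\varepsilon=\eta^{1/\ell}$ gives the upper bound in~\eqref{local}.

(ii) We turn to the lower bound. If $\ell=1$, add a multiple of $I$ to $A_1$ and compare traces. If $k=1$, perturb the lower left entry of a largest Jordan block. Assume from now on that $k,\ell\geq2$. Changing only the constants, we may also assume that $A=\Lambda+N$.

Let $\mathcal F$ be the algebra of polynomials in $k$ noncommuting variables, and let $\mathcal I=\{f\in\mathcal F:f(\Lambda)=0\}$. The algebra $\mathcal F/\mathcal I$ is semisimple, because $\Lambda$ is completely reducible. Hence every tuple annihilated by $\mathcal I$ is completely reducible. It follows that there are $f_1,\ldots,f_{\ell-1}\in\mathcal I$ with
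\[
P:=f_1(A)\cdots f_{\ell-1}(A)\neq0.
\]
Otherwise, the subspaces $\mathcal I(A)^j\C^n$ would form a chain of length less than $\ell$ with completely reducible quotients. Each $f_i(A)$ is strictly block upper triangular, so only the block $(1,\ell)$ of $P$ is nonzero.

Decompose each of the $\ell$ coordinate blocks into $\Lambda$-irreducible summands. Choose a summand $S$ of the last block and a summand $S'$ of the first block such that the component $P_0:S\to S'$ of $P$ is nonzero. We regard elements of $\Hom(S',S)$ as matrices that vanish on the other summands. Since $k\geq2$, a dimension count gives a tuple $E\in\Hom(S',S)^k$ that is not of the form $(X\Lambda_j-\Lambda_jX)_{j=1}^k$ with $X\in\Hom(S',S)$. For this $E$, the subspace $S$ has no $(\Lambda+E)$-invariant complement in $S'\oplus S$, since a complement would be the graph of such an $X$. Thus $\Lambda+E$ is not completely reducible.

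Write $f'(Y)$ for the derivative of $f$ at $\Lambda$ in the direction $Y$. For $f\in\mathcal I$, we have $f(\Lambda+E)=f'(E)\in\Hom(S',S)$, as all terms with two factors from $E$ vanish. Therefore the space
\[
W:=\{f'(E):f\in\mathcal I\}
\]
is nonzero. It is stable under left and right multiplication by polynomials in $\Lambda$. By Burnside's theorem, these polynomials give all operators on $S$, and also all operators on $S'$. Hence $W=\Hom(S',S)$, and we can choose $f_0\in\mathcal I$ with
\begin{equation}\label{trace}
\tr\big(f_0'(E)P\big)=\tr\big(f_0'(E)P_0\big)\neq0.
\end{equation}

(iii) Let $N_1$ be the first block superdiagonal of $N$, and put $Y=N_1+E$. As $t\to0^+$,
\[
A_t:=T_t^{-1}(A+t^\ell E)T_t=\Lambda+tY+O(t^2).
\]
For $f=f_0f_1\cdots f_{\ell-1}$, this gives
\[
f(A_t)=t^\ell Z+O(t^{\ell+1}),\qquad Z:=f_0'(Y)f_1'(Y)\cdots f_{\ell-1}'(Y).
\]
Each $f_i'(Y)$ maps the $j$th coordinate block into the $(j-1)$st for $j\geq2$, and maps the first into the last. Thus $Z$ is block diagonal. Since $f_i'(N_1)$ is the first block superdiagonal of $f_i(A)$, the last diagonal block of $Z$ is that of $f_0'(E)P$. By~\eqref{trace}, $Z$ is not nilpotent, so $\tr(Z^s)\neq0$ for some $s\geq1$.

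The polynomial $R(X)=\tr\big(f(X)^s\big)$ on tuples is invariant under similarity, and
\[
R(A+t^\ell E)=t^{\ell s}\big(\tr(Z^s)+O(t)\big).
\]
Since every $f_i$ vanishes at $\Lambda$, we also have $R(X)=O(\|X-\Lambda\|_F^{\ell s})$ as $X\to\Lambda$. Take for $X$ a balanced form of $A+t^\ell E$ nearest to $\Lambda$. Then $R(X)=R(A+t^\ell E)$ and $\|X-\Lambda\|_F=\D(A,A+t^\ell E)$, which tends to zero by~(i). Hence $\D(A,A+t^\ell E)\geq ct$ for some $c>0$ and all small $t>0$. This is the lower bound in~\eqref{local}.
\end{proof}

\begin{remark}
For $k=1$, a reordered Jordan basis gives~\eqref{decom} with $\ell=m$ and $\|N\|_F^2=n-p$, and then~\eqref{up4} is exactly~\eqref{Xu}. For $k\geq2$, the local exponent is not determined by the Jordan forms of the components. For instance, let $A_1=\diag(1,\ldots,n)$ and $A_2=A_1+\sum_{i<n}e_ie_{i+1}^T$. These matrices are similar and have simple eigenvalues. They generate all upper triangular matrices, so the exponent at $(A_1,A_2)$ is $1/n$, whereas the exponent at $(A_1,A_1)$ is $1$.
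\end{remark}

\end{document}
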